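\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spann}{span}

\title[Phase retrieval from two bases]{Phase retrieval by projections from two orthonormal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cahill, Casazza, Peterson and Woodland achieved phase retrieval in $\RR^M$ with $2M-1$ subspaces, each spanned by part of one of two orthonormal bases. How many subspaces does a construction of this kind need? Which index sets can it use? We show that it needs at least $2M-2$ subspaces, and at least $2M-1$ if one of them is a line. In every even dimension $M\geq4$ we attain $2M-2$, with subspaces of any common dimension from $2$ to $M-1$. When the same index sets are used in both bases, we determine exactly which collections of index sets allow phase retrieval for some choice of the bases. The answer depends on parity: for odd $M$, no collection of $M-1$ index sets works. The obstruction is a signed count of the real critical points of a product of powers of linear forms. For odd $M$ and different index sets in the two bases, we obtain only a necessary condition for $2M-2$ subspaces to suffice.
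\end{abstract}

\maketitle

\section{Introduction}

A detector often reports the total intensity over a group of channels instead of the intensity in each channel. The mathematical model for this is phase retrieval by projections \cite{BE,CCPW}. Subspaces $\{W_n\}_{n=1}^N$ of $\RR^M$, with orthogonal projections $P_n$, \emph{allow phase retrieval} if the numbers $\norm{P_nx}$ determine every $x\in\RR^M$ up to sign. If the subspaces are lines, the least possible $N$ is $2M-1$ \cite{BCE}.

Cahill, Casazza, Peterson and Woodland \cite{CCPW} proved that $2M-1$ subspaces of any prescribed dimensions from $1$ to $M-1$ also suffice, and asked whether fewer will do. Their subspaces are spanned by subsets of two orthonormal bases. Equivalently, the projections split into two commuting families, so that two settings of the detector produce all of the data. The subsets are the rows of two matrices of zeros and ones. These matrices are chosen so that the individual intensities can be solved for, and the problem becomes the one for lines.

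Later work has not kept this structure. Edidin \cite{E} showed that $2M-1$ generic subspaces allow phase retrieval, and that $2M-1$ are necessary if $M=2^j+1$. In $\RR^4$, Xu \cite{X} found six planes which allow phase retrieval, and six hyperplanes were found in \cite{Hyp}. For even $M$ it is known that $2M-2$ general quadratic forms suffice \cite{WX}, and Frick \cite{F} recently showed that for even $M\geq 4$ they can be taken positive definite. His forms are not required to be projections. The published examples with $2M-2$ projections that we know of are all in $\RR^4$.

In this paper we ask how far the two-basis construction itself can go. With $2M-2$ subspaces the individual intensities can no longer be found by linear algebra: at least a line of candidates remains. We show that in even dimensions the bases can be chosen so that, for every signal, only one point of this line comes from a real vector. Our main result concerns a matrix $A$ of zeros and ones with $M$ columns, whose rows are used as index sets in both bases. Some pair of bases makes these subspaces allow phase retrieval if and only if
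\begin{itemize}
\item $A$ has rank $M$, or
\item $M$ is even, $A$ has rank $M-1$, and its kernel is spanned by a vector with nonzero entries and nonzero sum.
\end{itemize}
We also show that two bases never give phase retrieval with fewer than $2M-2$ subspaces, whatever the index sets. So in even dimensions $M\geq4$ the construction of \cite{CCPW} can be improved by exactly one subspace. For odd $M$, with different index sets in the two bases, we do not settle every case.

Several of our tools come from elsewhere. Critical points of products of powers of linear forms were studied by Varchenko \cite{V}, and their description by coordinatewise products is standard; see \cite{DGS}. Counting them by making exponents small is the soft limit of \cite{CHY}, and signatures are used to bound numbers of real solutions of related equations in \cite{MT}. Polynomial multiplication as a source of nonsingular symmetric bilinear maps, with one equation saved in even dimensions, goes back to Hopf \cite{H} and is also the starting point of \cite{F}.

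Section \ref{sec:two} reduces the problem to one system of bilinear equations and proves the bound $2M-2$. Section \ref{sec:parity} gives the parity obstruction, and section \ref{sec:construct} constructs the bases. The two fit exactly: for a class of index sets in odd dimensions, they determine the least number of ambiguities when all ambiguities are nondegenerate. Section \ref{sec:char} contains the characterization above and treats prescribed dimensions. Open problems are collected in section \ref{sec:open}.

\section{Two orthonormal bases and classical phase retrieval}\label{sec:two}

Throughout, $M\geq2$ and $d=M-1$. A \emph{pair of bases} is a family $\Phi=\{\varphi_i\}_{i=1}^{2M}$ whose first $M$ vectors and last $M$ vectors are orthonormal bases of $\RR^M$. It is \emph{full spark} if any $M$ of its vectors are independent. Full spark pairs are dense \cite[Corollary 2.3]{CCPW}. We write $x_i=\inner{x}{\varphi_i}$, and put $\sigma_i=1$ for $i\leq M$ and $\sigma_i=-1$ for $i>M$. Computing $\inner{x}{y}$ in each basis gives
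\begin{equation}\label{parseval}
\sum_{i=1}^{2M}\sigma_ix_iy_i=0 .
\end{equation}

A \emph{pattern} is a matrix of zeros and ones with $M$ columns. Two patterns $A,B$ and a pair of bases determine a family of subspaces. Each row of $A$ selects vectors from the first basis, each row of $B$ selects vectors from the second, and we take the spans. We call $(A,B)$ \emph{admissible} if this family allows phase retrieval for some pair of bases.

An \emph{ambiguity} of a family of subspaces is an unordered pair of lines $\{\RR x,\RR y\}$, possibly equal, with $\inner{P_nx}{y}=0$ for all $n$. Since
\[
\norm{P_n(x+y)}^2-\norm{P_n(x-y)}^2=4\inner{P_nx}{y},
\]
a family allows phase retrieval if and only if it has no ambiguity. This is the criterion of \cite[Theorem 1.1]{E}. For our families the equations of an ambiguity are
\begin{equation}\label{patterneq}
A\,(x_iy_i)_{i\leq M}=0,\qquad B\,(x_iy_i)_{i>M}=0 .
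\end{equation}
Let $A^+$ denote $A$ with a row of ones appended. Part (b) of the next lemma is the argument of \cite{CCPW}.

\begin{lemma}\label{rank}
Let $A$ and $B$ be patterns.
\begin{enumerate}[(a)]
\item If $(A,B)$ is admissible, then $A^+$ and $B^+$ have rank $M$.
\item If $A$ and $B^+$ have rank $M$, then every full spark pair of bases gives phase retrieval.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $A^+$ has rank less than $M$, and take $x=\varphi_{M+1}$. The linear system $A^+(x_iy_i)_{i\leq M}=0$ has a solution $y\neq0$. Its last equation says $\inner{x}{y}=0$, so $x_iy_i=0$ for all $i>M$. Thus \eqref{patterneq} holds. The argument for $B^+$ is symmetric.

(b) If \eqref{patterneq} holds, then $x_iy_i=0$ for $i\leq M$. By \eqref{parseval}, $(x_iy_i)_{i>M}$ lies in the kernel of $B^+$, so it vanishes too. Hence one of $x,y$ is orthogonal to $M$ of the $\varphi_i$, and is zero.
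\end{proof}

\begin{corollary}\label{lower}
A family of subspaces from two orthonormal bases which allows phase retrieval contains at least $M-1$ subspaces from each basis, and so at least $2M-2$ in all.
\end{corollary}

Call a pattern $A$ \emph{critical} if $A$ has rank $M-1$ and $A^+$ has rank $M$. Its kernel is then spanned by a unique vector whose entries sum to $1$, which we call its \emph{null vector}. Lemma \ref{rank} decides admissibility unless both patterns are critical.

So let $A,B$ be critical, with null vectors $b,b'$, and put $w=(b,-b')\in\RR^{2M}$. By \eqref{parseval}, the equations \eqref{patterneq} hold if and only if there is a $\lambda\in\RR$ with
\begin{equation}\label{system}
\sigma_ix_iy_i=\lambda w_i,\qquad i=1,\dots,2M .
\end{equation}
We will study \eqref{system} for any nonzero $w$ with sum zero. A \emph{solution} always has $x,y\neq0$. It is \emph{simple} if the linearized equations
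\begin{equation}\label{linearized}
\sigma_i(\xi_iy_i+x_i\eta_i)=\mu w_i,\qquad i=1,\dots,2M,
\end{equation}
in $\xi,\eta\in\RR^M$ and $\mu\in\RR$ force $\xi\in\RR x$ and $\eta\in\RR y$. The pair $\Phi$ is \emph{regular} for $(A,B)$ if every solution is simple.

After redundant rows are deleted, \eqref{patterneq} consists of $2d$ equations on the product of unit spheres $S^d\times S^d$, and simple means that the Jacobian is invertible. By compactness and the implicit function theorem, regular pairs form an open set on which the number of ambiguities is finite and locally constant.

\begin{remark}\label{signs}
A null vector with no zero entry has at least one negative entry and at least two positive entries. Indeed, a nonzero row of the pattern selects entries with sum $0$, and the remaining entries have sum $1$.
\end{remark}

\section{A parity obstruction to phase retrieval}\label{sec:parity}

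In the next two lemmas $\Phi$ is full spark, and $w\in\RR^{2M}$ has sum zero and no zero entry. Define
\[
f_w(x)=\sum_{i=1}^{2M}w_i\log|x_i|,\qquad \Omega=\{x\in S^d: x_i\neq0\text{ for all }i\}.
\]
The function $f_w$ is homogeneous of degree zero, so its gradient is tangent to the sphere.

\begin{lemma}\label{critical}
A unit vector $x$ occurs in a solution $(x,y,\lambda)$ of \eqref{system} if and only if it is a critical point of $f_w$ in $\Omega$. In that case $\lambda\neq0$, and $x$ determines $y/\lambda$. If the solution is simple, the critical point is nondegenerate.
\end{lemma}

\begin{proof}
Full spark rules out $\lambda=0$, as in Lemma \ref{rank}(b). So a solution has all $x_i\neq0$, and we may scale $y$ to make $\lambda=1$. Put
\[
Y_1(x)=\sum_{i\leq M}\frac{w_i}{x_i}\varphi_i,\qquad Y_2(x)=-\sum_{i>M}\frac{w_i}{x_i}\varphi_i .
\]
Then \eqref{system} says $y=Y_1(x)=Y_2(x)$, while $\nabla f_w=Y_1-Y_2$. This proves the first two statements.

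At a critical point the Euclidean Hessian annihilates $x$, and its restriction to $x^\perp$ is the Hessian on the sphere. Suppose it annihilates some $\xi\perp x$. Then $Y_1$ and $Y_2$ have the same derivative $\eta$ in the direction $\xi$, and $\eta_i=-y_i\xi_i/x_i$ for all $i$. So \eqref{linearized} holds with $\mu=0$. If the solution is simple, $\xi=0$.
\end{proof}

Recall that a vector field with compact zero set on a manifold has an integer total index. It is unchanged by a homotopy whose zeros stay in a compact set. For a gradient with nondegenerate zeros, it is the sum of the signs of the Hessian determinants.

\begin{lemma}\label{index}
Suppose $w$ has $n_+$ positive and $n_-$ negative entries, and let $\kappa$ be the coefficient of $t^d$ in $(1+t)^{n_+-1}(1-t)^{n_--1}$. Then $\nabla f_w$ has compact zero set in $\Omega$ and total index $2(-1)^d\kappa$. If $n_-$ is odd, then $\kappa\neq0$.
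\end{lemma}

\begin{proof}
Choose indices $i_+,i_-$ with $w_{i_+}>0>w_{i_-}$, and let $R$ be the set of the other $2d$ indices. Let $w^0$ have entry $1$ at $i_+$, entry $-1$ at $i_-$, and zeros on $R$. For $0<\epsilon\leq1$ the vector $w^\epsilon=(1-\epsilon)w^0+\epsilon w$ has sum zero and the same signs as $w$.

The solutions of \eqref{system} for $w^\epsilon$, with $x,y\in S^d$ and $\epsilon$ in a closed subinterval of $[0,1]$, form a compact set. If the interval avoids $0$, Lemma \ref{critical} shows that the critical points of the functions $f_{w^\epsilon}$ form a compact subset of $\Omega$. So we may compute the total index for small $\epsilon>0$.

The equation with index $i_+$ determines $\lambda$, and the one with index $i_-$ follows from the rest by \eqref{parseval}. There remain $2d$ equations on $S^d\times S^d$, which for $\epsilon=0$ read $x_iy_i=0$, $i\in R$. By full spark, their solutions are the points $(\pm x^I,\pm y^I)$, where $I\subset R$ has $d$ elements, the coordinates of $x^I$ vanish exactly on $I$, and those of $y^I$ vanish exactly on $R\setminus I$. At such a point $\lambda\neq0$. The differentials of the equations there are nonzero multiples of $dx_i$, $i\in I$, and $dy_i$, $i\in R\setminus I$, which are independent on $S^d\times S^d$. Hence for small $\epsilon$ there is exactly one solution near each of these points, and there are no others.

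Consider the resulting critical point $x$ near $\pm x^I$. For $i\in I$ we have $x_i=\epsilon\sigma_i\lambda w_i/y_i$, so $x_i/\epsilon$ has a nonzero limit $h_i$ as $\epsilon\to0$. The other $x_i$ stay away from zero. Thus $\epsilon$ times the Hessian is
\[
-\epsilon\sum_{i=1}^{2M}\frac{w_i^\epsilon}{x_i^2}\,\xi_i^2\ \longrightarrow\ -\sum_{i\in I}\frac{w_i}{h_i^2}\,\xi_i^2 .
\]
The $\xi_i$, $i\in I$, are coordinates on $(x^I)^\perp$. So the Hessian determinant has sign $(-1)^d\prod_{i\in I}\sgn w_i$. Summing over $I$ and the two signs of $x^I$ gives $2(-1)^d\kappa$.

Finally, $n_++n_--2=2d$, and integrating over the unit circle gives
\[
|\kappa|=\frac{4^d}{\pi}\left|\int_0^\pi(\cos\theta)^{n_+-1}(\sin\theta)^{n_--1}\,d\theta\right| .
\]
If $n_-$ is odd, both exponents are even and the integral is positive.
\end{proof}

\begin{theorem}\label{obstruction}
Let $A,B$ be critical patterns whose null vectors $b,b'$ have $k$ and $k'$ negative entries.
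\begin{enumerate}[(a)]
\item If $(A,B)$ is admissible, then $b$ and $b'$ have no zero entry and $k-k'\equiv M\pmod 2$.
\item If $M$ is odd, $k=k'$, and $b,b'$ have no zero entry, then every regular pair of bases has at least $\frac12\binom{M-1}{(M-1)/2}$ ambiguities.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By compactness of the spheres, solvability of \eqref{system} is a closed condition on $(\Phi,w)$ with $w\neq0$. Since full spark pairs are dense, Lemmas \ref{critical} and \ref{index} give a solution for every $\Phi$ whenever $w$ has sum zero, no zero entry, and an odd number of negative entries.

A nonzero $w$ with sum zero and some zero entry is a limit of such vectors: replace the zeros by small numbers of suitable signs, and restore the sum using a nonzero entry. So if $(A,B)$ is admissible, then $w=(b,-b')$ has no zero entry, and $n_-=k+M-k'$ is even.

(b) Perturbing $\Phi$, we may assume it is full spark. Here $n_+=n_-=M$, so $\kappa$ is the coefficient of $t^d$ in $(1-t^2)^d$. The critical points are nondegenerate, so there are at least $2|\kappa|=2\binom{d}{d/2}$ of them. By Lemma \ref{critical} each one lies on a line of an ambiguity, and an ambiguity accounts for at most four unit vectors.
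\end{proof}

\begin{corollary}\label{line}
A family of subspaces from two orthonormal bases which allows phase retrieval and contains a line has at least $2M-1$ members.
\end{corollary}

\begin{proof}
With $2M-2$ members both patterns are critical, by Lemma \ref{rank}. A row with a single one forces a zero entry in the null vector.
\end{proof}

\section{Constructing bases which allow phase retrieval}\label{sec:construct}

We will identify signals with real polynomials of degree at most $d$. When $d$ is odd, a polynomial without real roots has no real factor of degree $d$. The aim is to choose the bases so that an ambiguity would produce such a factor. The weights $w_i$ are dictated by the patterns, so we first need polynomials without real roots which fit prescribed weights.

\begin{lemma}\label{three}
Let $a_2<0$ and $a_1,a_3\geq|a_2|$, and put $(s_1,s_2,s_3)=(-a_1,0,a_3)$. Then
\[
Q(s)=\sum_{j=1}^3a_j\prod_{l\neq j}(s-s_l)
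\]
is a quadratic with negative discriminant.
\end{lemma}

\begin{proof}
Let $a=a_1+a_2+a_3\geq\max(a_1,a_3)$. Then $Q(s)=as^2+a_2(a_1-a_3)s+|a_2|a_1a_3$, and
\[
|a_2|(a_1-a_3)^2\leq\min(a_1,a_3)\max(a_1,a_3)^2<4aa_1a_3. \qedhere
\]
\end{proof}

\begin{lemma}\label{nodes}
Let $v_0,\dots,v_{2m-1}$ be nonzero real numbers with alternating signs and sum zero. There are real numbers $t_1<\dots<t_{2m-1}$ such that
\[
F(t)=\sum_{i=1}^{2m-1}v_i\prod_{l\neq i}(t-t_l)
\]
has degree $2m-2$ and has distinct roots, none of them real.
\end{lemma}

\begin{proof}
We will find points $t_0,\dots,t_{2m-1}$, in this cyclic order on $\RR\cup\{\infty\}$, such that the rational differential with simple poles of residue $v_i$ at $t_i$, and no other poles, has $2m-2$ distinct nonreal zeros. These are then all of its zeros. The property is preserved by real M\"obius maps. Sending $t_0$ to $\infty$ turns the differential into $F(t)\,dt/\prod_{l\geq1}(t-t_l)$, which proves the lemma.

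For $m=1$ any two points will do. For $m\geq2$, read indices cyclically and choose $j$ with $|v_j|$ least. Replace $v_{j-1},v_j,v_{j+1}$ by their sum $a$, which has the sign of $v_{j\pm1}$, and apply the induction hypothesis. Choose the coordinate so that the merged pole is at $0$. The differential is then $(a/t+h(t))\,dt$, with $h$ regular at $0$.

Let $s_1<s_2<s_3$ be given by Lemma \ref{three} for $(v_{j-1},v_j,v_{j+1})$ or its negative, and put
\[
H_\epsilon(t)=\frac{v_{j-1}}{t-\epsilon s_1}+\frac{v_j}{t-\epsilon s_2}+\frac{v_{j+1}}{t-\epsilon s_3}+h(t).
\]
For small $\epsilon>0$, Hurwitz's theorem gives a zero of $H_\epsilon$ near each of the $2m-4$ old zeros. Also $\epsilon H_\epsilon(\epsilon s)\to\pm Q(s)/\prod_l(s-s_l)$, which gives two more nonreal zeros near $0$.
\end{proof}

We will obtain the two bases from a single quadratic identity.

\begin{lemma}\label{bases}
Let $\ell_1,\dots,\ell_{2M}$ span the dual of an $M$-dimensional real vector space $V$. Suppose $\sum_ic_i\ell_i(p)\ell_i(q)=0$ for all $p,q\in V$, where $M$ of the $c_i$ are positive and $M$ are negative. Then $V$ has an inner product for which the forms $\sqrt{|c_i|}\,\ell_i$ with $c_i>0$, and those with $c_i<0$, are the coordinates in two orthonormal bases.
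\end{lemma}

\begin{proof}
Put $\inner{p}{q}=\sum_{c_i>0}c_i\ell_i(p)\ell_i(q)=\sum_{c_i<0}|c_i|\ell_i(p)\ell_i(q)$. If $\inner{p}{p}=0$, then every $\ell_i(p)=0$, so $p=0$. Each group of $M$ forms therefore defines an isometry of $V$ onto $\RR^M$.
\end{proof}

For these bases the system \eqref{system} reads $c_i\ell_i(p)\ell_i(q)=\lambda w_i$. The entries of $b$ must be attached to the positive $c_i$, and the entries of $-b'$ to the negative $c_i$. Within each group any order is allowed, since we may relabel the vectors of a basis.

\begin{theorem}\label{construction}
Let $A,B$ be critical patterns whose null vectors $b,b'$ have no zero entry and the same number $k$ of negative entries.
\begin{enumerate}[(a)]
\item If $M$ is even, then $(A,B)$ is admissible.
\item If $M$ is odd, some regular pair of bases has exactly $\frac12\binom{M-1}{(M-1)/2}$ ambiguities. Thus Theorem \ref{obstruction}(b) is sharp.
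\end{enumerate}
\end{theorem}

\begin{proof}
By Remark \ref{signs}, $1\leq k\leq M-2$, so $d\geq2$.

\smallskip
\noindent\emph{Step 1: ordering the weights.}
Exchanging $A$ and $B$ if necessary, assume that the smallest positive entry of $b$ and $b'$ occurs in $b'$. Let $-a_2$ be this entry, and let $a_1,a_3$ be two positive entries of $b$. Take $s_1<s_2<s_3$ and $Q$ from Lemma \ref{three}. List the other $2d-1$ entries of $w=(b,-b')$ as $v_1,\dots,v_{2d-1}$ according to this table.
\[
\begin{array}{c|cc}
 & i\text{ odd} & i\text{ even}\\ \hline
i\leq2k & \text{negative entries of }b & \text{positive entries of }-b'\\
i>2k & \text{negative entries of }-b' & \text{positive entries of }b
\end{array}
\]
The cells have $k$, $k$, $M-k-1$ and $M-k-2$ places, as required. With $v_0=a_1+a_2+a_3>0$, the numbers $v_0,\dots,v_{2d-1}$ alternate in sign and have sum zero. Take $t_1<\dots<t_{2d-1}$ and $F$ from Lemma \ref{nodes}, and choose $u\in(t_{2k},t_{2k+1})$. Put
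\[
\omega(t)=\prod_{i=1}^{2d-1}(t-t_i),\qquad \nu(s)=\prod_{j=1}^3(s-s_j),\qquad c_i=\frac{\omega(u)}{(t_i-u)\,\omega'(t_i)} .
\]
Then $F(t_i)=v_i\omega'(t_i)$ and $Q(s_j)=a_j\nu'(s_j)$. Since $\omega(u)<0$, the sign of $c_i$ is $(-1)^i\sgn(t_i-u)$. So $c_i>0$ exactly when $v_i$ comes from $b$. Likewise $\nu'(s_j)>0$ exactly when $a_j$ comes from $b$.

\smallskip
\noindent\emph{Step 2: the bases.}
Let $V$ be the space of real polynomials $p(t)=p_0+\dots+p_dt^d$. With $\tau=u+\sum_it_i$, define
\[
\alpha(p)=p_d,\qquad\beta(p)=p(u),\qquad\gamma(p)=-\omega(u)\left(p_{d-1}+\tfrac{\tau}{2}p_d\right),
\]
and $E(p,q)=\alpha(p)\gamma(q)+\gamma(p)\alpha(q)$. The finite residues of $pq/((t-u)\omega)$ add up to the coefficient of $1/t$ in its expansion at infinity, which is $p_dq_{d-1}+p_{d-1}q_d+\tau p_dq_d$. Multiplying by $\omega(u)$, we obtain
\begin{equation}\label{residue}
\sum_{i=1}^{2d-1}c_i\,p(t_i)q(t_i)+\beta(p)\beta(q)+E(p,q)=0 .
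\end{equation}

We next diagonalize the last two terms in a way that depends on a parameter $\delta>0$. For a polynomial $h(s)$ let $L(h)=\sum_jh(s_j)/\nu'(s_j)$. This is the coefficient of $s^2$ in the remainder of $h$ modulo $\nu$. Choose $G(s)=s^2+g_1s+g_0$ with $L(sG)=L(G^2)=0$; the first condition determines $g_1$, and the second then determines $g_0$. Put
\[
X_p(s)=\delta^{-1}\alpha(p)+\beta(p)s+\delta\gamma(p)G(s).
\]
Then $L(X_pX_q)=\beta(p)\beta(q)+E(p,q)$, so \eqref{residue} becomes
\begin{equation}\label{relation}
\sum_{i=1}^{2d-1}c_i\,p(t_i)q(t_i)+\sum_{j=1}^3\frac{X_p(s_j)X_q(s_j)}{\nu'(s_j)}=0 .
\end{equation}
This involves $2M$ linear forms, and they span the dual of $V$ because $2d-1\geq d+1$. By the signs found in Step 1, Lemma \ref{bases} gives a pair of bases $\Phi_\delta$ for which \eqref{system} reads
\begin{align}
c_i\,p(t_i)q(t_i)&=\lambda v_i, && i=1,\dots,2d-1,\label{outer}\\
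X_p(s_j)X_q(s_j)&=\lambda Q(s_j), && j=1,2,3.\label{block}
\end{align}
We show that $\Phi_\delta$ has the stated properties for all small $\delta$. From now on $p$ and $q$ lie on the unit sphere of a fixed Euclidean norm on $V$. By \eqref{outer}, $\lambda$ is then bounded independently of $\delta$.

\smallskip
\noindent\emph{Step 3: the limiting system.}
Reducing modulo $\nu$, we see that \eqref{block} is the identity of polynomials
\begin{equation}\label{quadratic}
\bigl(\delta^{-1}\alpha(p)+\beta(p)s\bigr)\bigl(\delta^{-1}\alpha(q)+\beta(q)s\bigr)=\lambda Q(s)-E(p,q)G(s)-\delta H(s),
\end{equation}
where $H$ has degree at most $2$ and its coefficients are polynomials in $p,q,\delta$. The equation for the coefficient of $s^2$ is a fixed linear combination of the equations \eqref{outer}, by \eqref{relation} and $\sum_{i\geq0} v_i=0$, so we discard it. Multiply the equation for the constant term by $\delta^2$, and the one for the coefficient of $s$ by $\delta$. Together with \eqref{outer}, we have $2d+1$ equations in the $2d+1$ unknowns $(p,q,\lambda)$, depending polynomially on $\delta$. At $\delta=0$ they are \eqref{outer} and
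\begin{equation}\label{limit}
\alpha(p)\alpha(q)=0,\qquad\alpha(p)\beta(q)+\beta(p)\alpha(q)=0 .
\end{equation}
Let $(p,q,\lambda)$ be a solution at $\delta=0$. There are two cases.

\smallskip
\noindent Case 1: $\alpha(p)=\alpha(q)=0$. We claim that this point is not a limit of solutions with $\delta>0$ and $\delta\to0$. The nonzero polynomial $pq$ has degree at most $2d-2$, so it does not vanish at every $t_i$. Hence $\lambda\neq0$. Also $E(p,q)=0$. Along a sequence of solutions tending to this point, the right side of \eqref{quadratic} would therefore tend to $\lambda Q$, which has negative discriminant. The left side is a product of two real polynomials of degree at most one, so its discriminant is nonnegative. This proves the claim.

\smallskip
\noindent Case 2: one of $\alpha(p),\alpha(q)$ is nonzero, say $\alpha(p)$. Then \eqref{limit} says $\alpha(q)=\beta(q)=0$, that is, $q=(t-u)z$ with $\deg z\leq d-2$. Now \eqref{outer} says $\omega(u)p(t_i)z(t_i)=\lambda F(t_i)$ for all $i$. Comparing degrees, this is equivalent to
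\begin{equation}\label{factor}
\omega(u)\,pz=\lambda F .
\end{equation}
In particular $\lambda\neq0$. Here $\deg p=d$, and $F$ is a product of $d-1$ pairwise coprime irreducible real quadratics. So if $d$ is odd, this case does not occur. If $d$ is even, it gives exactly $\binom{d-1}{d/2}=\frac12\binom{d}{d/2}$ unordered pairs $\{\RR p,\RR q\}$.

The Jacobian of the limiting system is invertible at these points. Indeed, let $(\dot p,\dot q,\dot\lambda)$ be a tangent vector in its kernel. Linearizing \eqref{limit} gives $\alpha(\dot q)=\beta(\dot q)=0$, so $\dot q=(t-u)\dot z$ with $\deg\dot z\leq d-2$. Linearizing \eqref{outer} and using \eqref{factor} gives $\dot pz+p\dot z=(\dot\lambda/\lambda)pz$. As $p$ and $z$ are coprime of degrees $d$ and $d-2$, we get $\dot p\in\RR p$ and $\dot q\in\RR q$. These vectors are tangent to the sphere, so they vanish, and then $\dot\lambda=0$.

\smallskip
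By compactness and Case 1, for small $\delta>0$ every solution is close to a point from Case 2. By the implicit function theorem there is exactly one solution near each such point, and it is simple. So $\Phi_\delta$ is regular. It has no ambiguity if $M$ is even, and $\frac12\binom{d}{d/2}$ ambiguities if $M$ is odd.
\end{proof}

\begin{remark}
Phase retrieval is an open condition \cite[Theorem 4.3]{CCPW}. So in part (a) a nonempty open set of pairs of bases works, and the bases may be taken rational.
\end{remark}

\section{Characterizing index sets which allow phase retrieval}\label{sec:char}

If the same pattern is used in both bases, then $k=k'$, and the last two sections give a complete answer.

\begin{theorem}\label{main}
Let $A$ be a pattern with $M\geq2$ columns. The following are equivalent:
\begin{enumerate}[(a)]
\item There are two orthonormal bases of $\RR^M$ such that the subspaces selected by the rows of $A$ in both bases together allow phase retrieval.
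\item Either $A$ has rank $M$, or else $M$ is even and the kernel of $A$ is spanned by one vector with nonzero entries and nonzero sum.
\end{enumerate}
\end{theorem}

\begin{proof}
If $A$ has rank $M$, both statements hold by Lemma \ref{rank}(b). If $A$ has smaller rank and is not critical, both fail by Lemma \ref{rank}(a). If $A$ is critical, apply Theorems \ref{obstruction}(a) and \ref{construction}(a) with $B=A$.
\end{proof}

To prescribe the dimensions of the subspaces, we need a substitute for the invertible matrices of \cite[Lemma 2.4]{CCPW}.

\begin{lemma}\label{zeroone}
Let $M\geq4$ be even. Suppose the integers $r_1,\dots,r_{M-1}$ all lie between $2$ and $M-2$, or all equal $M-1$. Then there is a critical pattern with row sums $r_1,\dots,r_{M-1}$ whose null vector has no zero entry.
\end{lemma}

\begin{proof}
Let $\rho_1<\dots<\rho_K$ be the distinct values of the $r_n$, and let $C=\{K+1,\dots,M\}$. For each $j\leq K$ we will choose a set $S_j$ obtained from $\{1,\dots,j-1\}$ by omitting at most one element. Put $m_j=\rho_j-1-|S_j|$. Then
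\[
1\leq m_j\leq|C|-1 .
\]
Under the first hypothesis this follows from $j+1\leq\rho_j\leq M-2-(K-j)$. Under the second, $K=1$ and $m_1=M-2$.

A \emph{row of type $j$} is the indicator vector of $\{j\}\cup S_j\cup T$, where $T\subset C$ has $m_j$ elements. It has $\rho_j$ ones. Rows of every type are orthogonal to the vector $z$ given by
\[
z_i=1\quad(i\in C),\qquad z_j=-m_j-\sum_{i\in S_j}z_i\quad(j\leq K).
\]

We choose the $S_j$ so that $z$ has nonzero entries and nonzero sum. Take $S_1=\emptyset$, so that $z_1=1-\rho_1$. If $K=1$, the sum is $M-\rho_1\neq0$. Otherwise take $S_2=\emptyset$, so that $z_2=1-\rho_2$. If $K=2$, the sum is $M-\rho_1-\rho_2$. Should this vanish, then $\rho_2-\rho_1$ is even, and we take $S_2=\{1\}$ instead. This gives $z_2=\rho_1-\rho_2+1\neq0$ and sum $M-\rho_2\neq0$. If $K\geq3$, then for each $j\geq3$, omitting nothing, $1$ or $2$ gives three distinct values of $z_j$, because $0$, $z_1-1$ and $z_2-1$ are distinct. So we can make each $z_j$ nonzero, and at $j=K$ also make the sum nonzero.

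Now choose one row of each type. These $K$ rows are independent on the first $K$ columns. The differences of the rows of any one type span the vectors supported on $C$ with sum zero. So the $K$ chosen rows, together with all rows of any one type, span a space of dimension $K+|C|-1=M-1$. We can therefore add rows of the required types one at a time, keeping them independent, until there are $M-1$. The kernel of the resulting pattern is $\RR z$.
\end{proof}

Combining this lemma with Theorem \ref{main} and Corollary \ref{lower}, we find the minimal number in even dimensions.

\begin{theorem}\label{even}
Let $M\geq4$ be even. The least number of subspaces from two orthonormal bases which allow phase retrieval in $\RR^M$ is $2M-2$. It is attained with subspaces of dimensions $r_1,\dots,r_{M-1}$ in each basis, whenever these all lie between $2$ and $M-2$ or all equal $M-1$.
\end{theorem}

By Corollary \ref{line}, the dimension $1$ cannot be allowed here.

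\begin{example}
Let $M\geq3$. There are orthonormal bases $\{\varphi_n\}_{n=1}^M$ and $\{\psi_n\}_{n=1}^M$ for which the $2M-2$ planes
\[
\spann\{\varphi_n,\varphi_M\},\quad\spann\{\psi_n,\psi_M\},\qquad n=1,\dots,M-1,
\]
allow phase retrieval if and only if $M$ is even.
\end{example}

Indeed, the kernel of this pattern is spanned by $(1,\dots,1,-1)$. For hyperplanes the patterns are forced, so we obtain the minimal number in odd dimensions as well.

\begin{corollary}
For $M\geq3$, the least number of hyperplanes from two orthonormal bases which allow phase retrieval in $\RR^M$ is $2M-2$ if $M$ is even and $2M-1$ if $M$ is odd.
\end{corollary}

\begin{proof}
The pattern of $M-1$ distinct coordinate hyperplanes is critical, with null vector a permutation of $(1,\dots,1,2-M)$. By Lemma \ref{rank}(a), a family of $2M-2$ hyperplanes allowing phase retrieval uses two such patterns, so $k=k'=1$. Theorems \ref{obstruction}(a) and \ref{construction}(a) show that such a family exists exactly when $M$ is even. The pattern of all $M$ coordinate hyperplanes has rank $M$, so $2M-1$ always suffice by Lemma \ref{rank}(b).
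\end{proof}

\begin{remark}
In two situations the restriction to two bases costs nothing. Phase retrieval by arbitrary hyperplanes needs at least $2M-2$ of them \cite{Hyp}. For $M=2^j+2$ with $j\geq1$, phase retrieval by arbitrary quadratic forms needs at least $2M-2$ of them \cite[Theorem 5.1]{WX}. So the families in Theorem \ref{even} have the least possible size among all families of hyperplanes for even $M\geq 4$, and among all families of subspaces for $M=2^j+2$.
\end{remark}

\section{Open problems and future work}\label{sec:open}

Our results decide whether a pair of patterns is admissible in all but the following case.

\begin{problem}\label{P1}
Let $A,B$ be critical patterns whose null vectors have no zero entry and have $k\neq k'$ negative entries, where $k-k'\equiv M\pmod2$. Can $(A,B)$ be admissible?
\end{problem}

Here the total index in Lemma \ref{index} is zero, while our construction needs equally many positive and negative weights. A negative answer would show that two bases need $2M-1$ subspaces in every odd dimension, even with different patterns. This is true for $M=2^j+1$ by \cite[Theorem 1.6]{E}. The first dimension in which we do not know the minimal number is $M=7$, where it is $12$ or $13$.

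\begin{problem}
How many subspaces are needed for phase retrieval in $\RR^M$ if they may be taken from three orthonormal bases?
\end{problem}

The proof of Corollary \ref{lower} does not give $2M-2$ in this setting, since a vector from one basis is tested by the subspaces of both other bases.

Finally, the bases in Theorem \ref{construction} come from a limiting argument, which gives no estimate of stability.

\begin{problem}
For even $M$ and an admissible pair of critical patterns, how stable can the recovery be made? With what probability do two random orthonormal bases give phase retrieval?
\end{problem}

\end{document}
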